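\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}
\newcommand{\const}{\mathit{const}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{example}[theorem]{Example}

\title{Unbounded Chaining of Imperfect Rules in Relational Domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask what happens when the conclusions of voting entailment are reused as evidence until nothing new can be derived. We show that the errors stay bounded, however long the chains of inference are, up to a tipping point in the error of the rules. Beyond that point almost every prediction can be wrong. For arbitrary theories we find the tipping point and the worst-case fraction of errors exactly, in the limit of large domains. For derived predicates of any given maximum arity we find both up to a factor that tends to one as the voting threshold decreases.
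\end{abstract}

\section{INTRODUCTION}

Rules learned from relational data are rarely perfect, and under classical inference a single exception can corrupt a whole knowledge base. Ku\v{z}elka, Wang, Davis and Schockaert \cite{pac} proposed \emph{voting entailment} as a remedy. It accepts a literal only if many fragments of the data, each on $k$ constants, prove it. The number of fragments required is set by a parameter $\gamma$. They showed that if the rules fail on a fraction $\eps$ of the fragments, then at most a fraction $k^a\eps/\gamma$ of the atoms of an $a$-ary predicate are predicted wrongly.

This guarantee covers one round of voting. An accepted literal never serves as a premise, in keeping with the intuition in \cite{pac} that error bounds require short chains of inference. Yet the ability to build on earlier conclusions is one of the main reasons for using logic. So it is natural to ask: \emph{can voting entailment be chained?} Repeating the one-round argument does not settle this. Every fragment containing a wrong conclusion has to be treated as unreliable in the next round, and the resulting bound grows exponentially with the number of rounds.

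In this paper we show that voting can be chained indefinitely, and we determine the price. For arbitrary theories and large domains, the worst-case fraction of wrong $a$-ary predictions in the fixed point is
\begin{equation}\label{eq:intro}
\begin{cases}
1-\big(1-\gamma+(\gamma^k-\eps)^{1/k}\big)^a & \text{if } \eps<\gamma^k,\\
1 & \text{if } \eps>\gamma^k.
\end{cases}
\end{equation}
(Here $(k-a)!\,\gamma<1$, so that the required number of votes can be reached.) The first expression is at most $a\eps/\gamma^{k-1}$. It rises to $1-(1-\gamma)^a$ as $\eps$ approaches $\gamma^k$, and then the error jumps to one.

Our main result is more general, and shows that the exponent is governed by the arity of the \emph{derived} predicates. If this arity is at most $r<k$, then the tipping point is
\[
(1+o(1))\binom{k}{r+1}\big((k-r-1)!\,\gamma\big)^{r+1}\qquad\text{as }\gamma\to0 .
\]
For instance, the tolerable error in link prediction is cubic in $\gamma$ for every $k\geq3$.

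\paragraph{Technical contributions.} The analysis has three ingredients: (i) a reduction of chained voting to an infection process on fragments, (ii) a dimension count for polynomials whose variables stand for \emph{blocks} of $k-r$ constants, which gives the exponent $r+1$ together with its leading constant, and (iii) a fixed theory of three Horn rules that matches the bounds. The use of polynomials goes back to work on line percolation \cite{line} and on bounded-degree closures \cite{nie}. Section~\ref{sec:related} explains what we take from these papers and where we go further.

\section{PRELIMINARIES}

We work in function-free first-order logic. A \emph{theory} is a finite set of closed formulas without constants, and $\models$ denotes classical satisfaction and entailment. We write $\const(l)$ for the set of constants of a ground literal $l$. A \emph{$j$-set} is a set with $j$ elements.

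We will use three standard facts.
\begin{itemize}
\item \emph{Interpolation.} A real polynomial in $d$ variables, of degree less than $T$ in each, is determined by its values on $Y^d$, for any set $Y$ of $T$ reals.
\item \emph{The Brunn--Minkowski inequality} \cite{gardner}. For non-empty compact $X,Y\subseteq\mathbb{R}^d$, we have $\mathrm{vol}(X+Y)^{1/d}\geq\mathrm{vol}(X)^{1/d}+\mathrm{vol}(Y)^{1/d}$.
\item \emph{Shearer's inequality} \cite{shearer}. Let $\cC$ be finite, $Y\subseteq\cC^{D}$ and $1\leq a\leq D$. If every projection of $Y$ onto $a$ coordinates has at most $y$ elements, then $|Y|\leq y^{D/a}$.
\end{itemize}

\section{PROBLEM SETTING}

We adopt the setting of \cite{pac}. An \emph{example} $\Gamma=(\cA,\cC)$ consists of a finite set $\cC$ of constants and the set $\cA$ of all true ground atoms over them. Throughout, $u=|\cC|$. The \emph{fragment} $\Gamma\langle S\rangle$ is the restriction of $\Gamma$ to $S\subseteq\cC$. The accuracy $Q_{\Gamma,k}(\Phi)$ of a theory $\Phi$ is the fraction of $k$-sets $S\subseteq\cC$ with $\Gamma\langle S\rangle\models\Phi$. The reasoner sees only the \emph{evidence} $\kappa(\Gamma)$, a set of ground literals that are true in $\Gamma$ and may be chosen by an adversary.

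Fix integers $1\leq r<k$ and a real $\gamma>0$. The parameter $r$ limits what may be derived. A ground literal is \emph{admissible} if it has at most $r$ distinct constants. When $r=k-1$ we also admit literals with $k$ distinct constants, so that $r=k-1$ imposes no restriction at all. Predicates that are only read from the evidence may have any arity.

\begin{definition}[Voting closure]\label{def:closure}
Let $E$ be a set of ground literals. A $k$-set $S\subseteq\cC$ \emph{votes} for a ground literal $l$, given $E$, if $\const(l)\subseteq S$ and there is a set $E'\subseteq E$, using only constants from $S$, such that $E'\cup\Phi$ is consistent and entails $l$. The \emph{voting closure} is obtained from $E=\kappa(\Gamma)$ by adding to $E$, for as long as possible, admissible literals $l$ that have at least $\gamma u^{k-|\const(l)|}$ votes.
\end{definition}

Since a vote may rest on any consistent subset $E'$, votes are never lost as $E$ grows. The closure is therefore independent of the order of additions. Our upper bounds also apply to any more cautious procedure, such as one that works in rounds, ignores inconsistent fragments or discards contradictory conclusions.

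The threshold in \cite{pac} uses the arity of $l$ in place of $|\const(l)|$. The two agree unless $l$ has a repeated argument, and Example~\ref{ex:diagonal} shows that this small change is necessary.

We fix a predicate $p/a$ with $1\leq a\leq r$, or with $1\leq a\leq k$ if $r=k-1$. Our object of study is the set $\cF(\Gamma,\Phi)$ of $p$-literals that belong to the closure but are false in $\Gamma$. Distinct members of this set have distinct argument tuples, so $|\cF(\Gamma,\Phi)|\leq u^a$.

\begin{definition}[Worst-case error]
$W(\eps)$ is the upper limit, as $u\to\infty$, of the maximum of $|\cF(\Gamma,\Phi)|/u^a$ over all $\Phi$, $\kappa$ and $\Gamma$ with $u$ constants such that $Q_{\Gamma,k}(\Phi)\geq1-\eps$. The \emph{tipping point} is the infimum of those $\eps$ for which $W(\eps)=1$.
\end{definition}

The following notation is used throughout:
\[
h=k-r,\qquad d=r+1,\qquad \theta=h!\,\gamma,\qquad t=\lceil\gamma u^h\rceil .
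\]
A literal with $r$ constants needs $t$ votes, which is roughly a fraction $\theta$ of the fragments containing it. We always assume that
\begin{equation}\label{eq:attainable}
t\leq\binom{u-r}{h}.
\end{equation}
Otherwise no literal with $j\leq r$ constants can be derived, because $\binom{u-j}{k-j}\leq u^{r-j}\binom{u-r}{h}$. Condition~\eqref{eq:attainable} implies $\theta<1$, and for $\theta<1$ it holds once $u$ is large.

\section{CHAINING INACCURATE RULES}

We begin with examples in Section~\ref{sec:examples}. Section~\ref{sec:infection} turns the problem into a combinatorial one, Section~\ref{sec:upper} proves the main bound, and Section~\ref{sec:lower} shows how tight it is.

\subsection{WHEN CHAINING HELPS AND WHEN IT FAILS}\label{sec:examples}

All rules below are universally quantified.

\begin{example}
Let $k=2$, $\gamma=1/10$ and $\Phi=\{\mathit{sm}(X)\wedge\mathit{fr}(X,Y)\Rightarrow\mathit{sm}(Y)\}$. Split the constants into ten equal groups. Suppose the evidence says that the first group smokes and that all members of consecutive groups are friends. One round of voting reaches only the second group. The closure reaches all ten, and each of its conclusions has the required support.
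\end{example}

Without a threshold, reusing conclusions is unsafe even when each step involves only $k$ constants.

\begin{example}
This example is adapted from \cite{pac}. Take the same rule, let the friendships form a path $c_1,\dots,c_u$, and let $c_1$ be the only smoker. Just one fragment of size two violates the rule. If the evidence consists of the true atoms and one vote suffices, then chaining makes $u-1$ errors.
\end{example}

The same happens if the threshold is computed from the arity of a literal with repeated arguments.

\begin{example}\label{ex:diagonal}
Let $k=3$, $\gamma=1/2$, $u\geq4$ and $\Phi=\{\mathit{fr}(X,Y)\Rightarrow q(X,X),\ q(X,X)\Rightarrow q(Y,Z)\}$. Let $\mathit{fr}(c_1,c_2)$ be the only true atom and the only evidence. The accuracy is $1-6/(u(u-1))$. Suppose that every $q$-atom needed only $\gamma u$ votes. Then we would derive $q(c_1,c_1)$, next every $q(c,c)$, and finally every $q(c,c')$, each with at least $u-2$ votes. All $u^2$ conclusions are false.
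\end{example}

\subsection{FROM VOTES TO INFECTIONS}\label{sec:infection}

Call a $k$-set $S\subseteq\cC$ \emph{bad} if $\Gamma\langle S\rangle\not\models\Phi$.

\begin{definition}[Infection process]
Initially the bad sets are \emph{infected}. As long as some inactive $r$-set is contained in at least $t$ infected $k$-sets, we make one such $r$-set \emph{active} and infect all $k$-sets containing it. Let $A_1,\dots,A_L$ be the active sets in order of activation, and let $\cK$ be the final family of infected sets. A set of at most $k$ constants is \emph{full} if all $k$-sets containing it belong to $\cK$.
\end{definition}

By \eqref{eq:attainable}, an $r$-set is full if and only if it is active. The process mentions only $r$-sets, but the next lemma shows that it also controls smaller sets. Let $\deg(A)$ be the number of members of $\cK$ that contain $A$.

\begin{lemma}\label{lem:degree}
If $|A|=j\leq r$ and $A$ is not full, then $\deg(A)\leq(t-1)u^{r-j}$.
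\end{lemma}
\begin{proof}
We use downward induction on $j$. For $j=r$ the claim holds because the process has stopped. Let $j<r$, put $B=(t-1)u^{r-j-1}$, and let $X$ be the set of $x\notin A$ for which $A\cup\{x\}$ is full. By induction, at most $(u-|X|)B$ members of $\cK$ contain $A$ together with a constant outside $A\cup X$.

At most $\binom{|X|}{k-j}\leq|X|\binom{|X|}{k-j-1}$ other members contain $A$. Since $A$ is not full, there is a $y\notin A$ such that $A\cup\{y\}$ is not full. Adding any $k-j-1\geq1$ elements of $X$ to $A\cup\{y\}$ gives a member of $\cK$. Hence $\binom{|X|}{k-j-1}\leq\deg(A\cup\{y\})\leq B$, and altogether $\deg(A)\leq uB$.
\end{proof}

\begin{lemma}\label{lem:reduction}
If a literal $l$ of the voting closure is false in $\Gamma$, then $\const(l)$ is full.
\end{lemma}
\begin{proof}
The evidence is true, so we may use induction on the order in which literals are added. Suppose $S$ votes for the false literal $l$ using the premises $E'$. Then $\Gamma\langle S\rangle$ is not a model of $E'\cup\Phi$. So either $S$ is bad, or it contains the constants of an earlier false literal. In both cases $S\in\cK$.

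If $l$ has $k$ constants, its only possible voter is $\const(l)$, which is therefore full. If it has $j\leq r$ constants, then $\deg(\const(l))\geq\gamma u^{k-j}>(t-1)u^{r-j}$, and Lemma~\ref{lem:degree} applies.
\end{proof}

\subsection{A BOUND FOR CHAINS OF ANY LENGTH}\label{sec:upper}

To state the main theorem, we define
\[
\psi(x)=1-(1-x)^{1/d},\qquad
\lambda(x)=\prod_{i=0}^{r-1}\Big(1+i\,\frac{h-1}{h}\,x\Big),\qquad
\eps_0(x)=\binom{k}{d}\frac{(x/h)^{d}}{\lambda(x)},
\]
and we abbreviate $\eps_0=\eps_0(\theta)$. The function $\psi$ is increasing and convex on $[0,1]$, with $\psi(0)=0$ and $\psi(1)=1$. The factor $\lambda(\theta)$ equals one if $r=1$ or $r=k-1$, and it is always at most $\exp\big(\binom r2\theta\big)$.

\begin{theorem}\label{thm:main}
Let $\Phi$ be a theory and $\Gamma$ an example with $Q_{\Gamma,k}(\Phi)\geq1-\eps$, where $\eps<\eps_0$. Then, for any evidence,
\[
\frac{|\cF(\Gamma,\Phi)|}{u^a}\;\leq\;1-\big(1-\theta\,\psi(\eps/\eps_0)\big)^{a/h}\;\leq\;\max\Big\{1,\frac ah\Big\}\,\frac{\theta\,\eps}{\eps_0}.
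\]
\end{theorem}

The plan is to find a large space of polynomials that vanish wherever an error occurs, and then to show that a large space cannot have many common zeros.

A \emph{block} is a tuple in $\cC^h$. There are $M=u^h$ blocks, and we identify them arbitrarily with the numbers in $Z=\{1,\dots,M\}$. A point $z\in Z^d$ is then also a tuple of $dh$ constants. We say that $z$ \emph{covers} a set $A$ if all elements of $A$ occur in this tuple. Put
\[
T=h!\,t,\qquad\tau=T/M .
\]
We have $\tau\geq\theta$, and \eqref{eq:attainable} gives $T\leq(u-r)^h\leq M-r^h$. Let $V_0$ be the space of real polynomials in $d$ variables with degree less than $T$ in each. Its dimension is $T^d$.

The reason for using blocks is that a fragment containing a given $r$-set can now be specified by the value of a \emph{single} variable. Any $t$ infected fragments supply $T$ distinct values, no matter how they overlap.

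\begin{lemma}\label{lem:dimension}
If $Q_{\Gamma,k}(\Phi)\geq1-\eps$, then there is a subspace $V\subseteq V_0$ with
\[
\dim V\geq T^d\big(1-\eps/\eps_0(\tau)\big)
\]
whose members vanish at every point of $Z^d$ that covers $\const(l)$ for some false literal $l$ of the closure.
\end{lemma}
\begin{proof}
Let $V_i$ consist of the polynomials in $V_0$ that vanish at all points covering one of $A_1,\dots,A_i$. Among the $k$-sets containing $A_i$, let $c_i$ count those that contain an earlier active set, and let $b_i$ count the bad ones that do not. Then $b_i+c_i\geq t$, and no bad set is counted in two different $b_i$. We first show that
\begin{equation}\label{eq:drop}
\dim V_{i-1}-\dim V_i\leq K b_i,\qquad\text{where }K=h!\,d!\,h^r\lambda(\tau)M^ru^{-r}.
\end{equation}

\emph{Slices.} A \emph{placement} $\pi$ assigns the $r$ elements of $A_i$ to distinct positions among the $dh$ positions of a point. Let $j=j(\pi)\leq r$ be the number of blocks that it uses. The other positions in these $j$ blocks can be filled in $M^ju^{-r}$ ways. Each way fixes $j$ variables and leaves $d-j\geq1$ variables free. We call the resulting subset of $Z^d$ a \emph{slice}. The union of all slices is the set of points covering $A_i$. Hence $\dim V_{i-1}-\dim V_i$ is at most the sum, over all slices, of the dimension of the restriction of $V_{i-1}$ to the slice.

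\emph{The cost of one slice.} Let $Z_i$ be the set of all orderings of the sets $S\setminus A_i$, where $S$ ranges over the $k$-sets counted by $c_i$. Then $|Z_i|=h!\,c_i$. A point of the slice that has a free variable in $Z_i$ covers an earlier active set, so all of $V_{i-1}$ vanishes there. Choose a $T$-set $Y\subseteq Z$ containing as many elements of $Z_i$ as possible. Since $b_i+c_i\geq t$, we have $|Y\setminus Z_i|\leq\min\{T,h!\,b_i\}$. By interpolation, the restriction of a member of $V_{i-1}$ is determined by its values on $Y^{d-j}$, and these are zero outside $(Y\setminus Z_i)^{d-j}$. The restricted space therefore has dimension at most $h!\,b_iT^{r-j}$. Summing over the slices gives
\[
\dim V_{i-1}-\dim V_i\leq h!\,b_i\,M^ru^{-r}\sum_\pi\tau^{\,r-j(\pi)} .
\]

\emph{Counting placements.} Place the elements one at a time. Suppose that $m$ of them have been placed, in $j'\leq m$ blocks. The next element can open a new block in $(d-j')h$ ways. It can join a used block in at most $m(h-1)$ ways, and this contributes a factor $\tau$. Along any sequence of such choices the factors $d-j'$ are distinct, so their product is at most $d!$. Thus
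\[
\sum_\pi\tau^{\,r-j(\pi)}\leq d!\prod_{m=0}^{r-1}\big(h+m(h-1)\tau\big)=d!\,h^r\lambda(\tau),
\]
which proves \eqref{eq:drop}.

\emph{The space $V$.} If $h>1$, let $V=V_L$. If $h=1$, then $d=k$ and $K=k!$. In this case let $V$ consist of the members of $V_L$ that also vanish at the $k!$ orderings of every bad set not counted in any $b_i$. In both cases each bad set costs at most $K$ dimensions. There are at most $\eps u^k/k!=\eps Mu^r/k!$ bad sets, and $h!\,d!/k!=h/\binom kd$. Therefore
\[
T^d-\dim V\leq\eps\,M^dh^d\lambda(\tau)\Big/\binom kd=T^d\,\eps/\eps_0(\tau).
\]

\emph{Vanishing.} Let $l$ be a false literal of the closure. By Lemma~\ref{lem:reduction}, $A=\const(l)$ is full. If $|A|=k$, then $h=1$ and $A\in\cK$. So $A$ contains an active set or is one of the additional bad sets, and we are done.

Now let $|A|\leq r$, and suppose that some $f\in V$ is non-zero at a point $z$ covering $A$. Choose such a $z$ whose set $D$ of constants is as large as possible. Every $r$-set containing $A$ is full and hence active, so $|D|<r$. Fewer than $r$ blocks of $z$ then suffice to cover $D$. Keep these, and let one other block vary with all remaining blocks fixed. This gives a non-zero univariate polynomial of degree less than $T$. It is non-zero at more than $M-T\geq r^h>|D|^h$ blocks. One of these blocks contains a constant outside $D$, which contradicts the choice of $z$.
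\end{proof}

The next lemma is a leading-monomial argument of the kind used in \cite{footprint,nie}, combined with the Brunn--Minkowski inequality.

\begin{lemma}\label{lem:support}
Let $V$ be a non-zero subspace of $V_0$, and let $Y$ be the set of points of $Z^d$ at which some member of $V$ is non-zero. Then $|Y|^{1/d}\geq(\dim V)^{1/d}+M-T$.
\end{lemma}
\begin{proof}
Let $I$ be the set of exponent vectors of the lexicographically leading monomials of non-zero members of $V$, so that $|I|=\dim V$. Let $J=\{0,\dots,M-T\}^d$. Multiply the members of $V$ by the monomials with exponent vector in $J$, and let $V'$ be the span of the products. Every vector in $I+J$ is a leading exponent in $V'$, so $\dim V'\geq|I+J|$. On the other hand, members of $V'$ have degree less than $M$ in each variable and vanish on $Z^d\setminus Y$. By interpolation, $\dim V'\leq|Y|$. Finally, $|I+J|$ is the volume of $(I+[0,1]^d)+[0,M-T]^d$, and the Brunn--Minkowski inequality gives the claim.
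\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The function $\eps_0(x)/x$ is non-decreasing, being proportional to a product of $r$ factors of the form $x/(1+cx)$ with $c\geq0$. Hence $\eps/\eps_0(\tau)\leq(\theta/\tau)(\eps/\eps_0)<1$. By the convexity of $\psi$,
\[
\tau\,\psi\big(\eps/\eps_0(\tau)\big)\leq\theta\,\psi(\eps/\eps_0)=:\mu .
\]
Apply Lemma~\ref{lem:support} to the space $V$ from Lemma~\ref{lem:dimension}. We get
\[
|Y|^{1/d}\geq M-T\psi\big(\eps/\eps_0(\tau)\big)\geq(1-\mu)u^h .
\]
Now regard $Y$ as a subset of $\cC^{dh}$, and note that $a\leq dh$. By Lemma~\ref{lem:dimension}, no projection of $Y$ onto $a$ coordinates contains the argument tuple of a literal from $\cF(\Gamma,\Phi)$. Shearer's inequality gives
\[
u^a-|\cF(\Gamma,\Phi)|\geq|Y|^{a/(dh)}\geq(1-\mu)^{a/h}u^a .
\]
This is the first inequality. The second follows from $\psi(x)\leq x$ and $1-(1-\mu)^c\leq\max\{1,c\}\mu$.
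\end{proof}

\subsection{THE TIPPING POINT}\label{sec:lower}

We now turn to lower bounds. In this subsection we assume $(k-a)!\,\gamma<1$, without which no $p$-literal with distinct arguments could collect enough votes. This implies $\theta<1$. Define
\[
s=1-(1-\theta)^{1/h},\qquad\eps_1=\binom kd s^d .
\]
Let $\Phi^*$ consist of the following rules, in which $q$ is an auxiliary predicate of arity $r$:
\begin{align*}
\mathit{seed}(X_0)\wedge\textstyle\bigwedge_{0\leq i<j\leq r}\mathit{fr}(X_i,X_j)&\Rightarrow q(Y_1,\dots,Y_r),\\
q(X_1,\dots,X_r)&\Rightarrow q(Y_1,\dots,Y_r),\\
q(X_1,\dots,X_r)&\Rightarrow p(Y_1,\dots,Y_a).
\end{align*}

\begin{proposition}\label{prop:construction}
Let $s<\sigma<1$ and $0<\rho\leq\sigma$. Let $v(\sigma,\rho)$ be the probability that, among $k$ independent uniform points of $[0,1]$, at least $d$ lie in $[0,\sigma]$ and at least one lies in $[0,\rho]$. There are examples $\Gamma$ and evidence such that, as $u\to\infty$,
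\[
1-Q_{\Gamma,k}(\Phi^*)\to v(\sigma,\rho)\quad\text{and}\quad|\cF(\Gamma,\Phi^*)|\geq\big(1-(1-\rho)^a-o(1)\big)u^a .
\]
\end{proposition}
\begin{proof}
Take $R\subseteq U\subseteq\cC$ with $|R|=\lceil\rho u\rceil$ and $|U|=\lceil\sigma u\rceil$. Let $\mathit{seed}$ hold on $R$, let $\mathit{fr}$ hold on all pairs of distinct elements of $U$, and let all other atoms be false. The evidence consists of the true atoms. A $k$-set is bad exactly if it meets $R$ and has at least $d$ elements in $U$. This gives the first claim. The rules are definite and the evidence is positive, so no inconsistency can arise.

Let $A$ be an $r$-set meeting $R$. We show by induction on $|A\setminus U|$ that the $q$-atoms with constant set $A$ are derived. Consider any $k$-set $S\supseteq A$ containing some $x\in U\setminus A$. If $A\subseteq U$, then $S$ votes for these atoms by the first rule. Otherwise pick $y\in A\setminus U$. The induction hypothesis applies to $(A\setminus\{y\})\cup\{x\}$, so $S$ votes for them by the second rule. The number of such $S$ is $(1-(1-\sigma)^h-o(1))u^h/h!$, uniformly in $A$. Since $\sigma>s$, this exceeds $\gamma u^h$ for large $u$.

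Every $k$-set meeting $R$ now contains the constants of a derived $q$-atom. By the third rule, a $p$-atom with distinct arguments, one of them in $R$, receives $\binom{u-a}{k-a}$ votes. For large $u$ this is at least $\gamma u^{k-a}$. All these atoms are false.
\end{proof}

\begin{theorem}\label{thm:tight}
We have $W(\eps)\geq1-\big(1-s\,\psi(\eps/\eps_1)\big)^a$ for $\eps\leq\eps_1$, and $W(\eps)=1$ for $\eps>\eps_1$. Moreover:
\begin{enumerate}
\item[(i)] If $r=k-1$, then $W$ is given by \eqref{eq:intro}, and the tipping point is exactly $\gamma^k$.
\item[(ii)] For all $r<k$, the tipping point lies in $[\eps_0,\eps_1]$, and
\[
\eps_1/\eps_0\leq\exp\Big(\tbinom r2\theta\Big)(1-\theta)^{-(r+1)} .
\]
\item[(iii)] For fixed $k,r,a$ and fixed $x\in(0,1)$, as $\gamma\to0$,
\[
W(x\eps_0)=(1+o(1))\,\frac{a\theta}{h}\Big(1-(1-x)^{1/(r+1)}\Big).
\]
For fixed $x>1$, we have $W(x\eps_0)=1$ for all sufficiently small $\gamma$.
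\end{enumerate}
\end{theorem}
\begin{proof}
A union bound over the $d$-subsets of the $k$ points gives $v(\sigma,\rho)\leq\binom kd\big(\sigma^d-(\sigma-\rho)^d\big)$. Let $0<\eps\leq\eps_1$ and $0<\rho<s\psi(\eps/\eps_1)$. At $\sigma=s$ this upper bound is less than $\eps$, so the same holds for $\sigma$ slightly above $s$. Proposition~\ref{prop:construction} gives $W(\eps)\geq1-(1-\rho)^a$, and we let $\rho$ increase to $s\psi(\eps/\eps_1)$. The case $\eps=0$ is trivial.

Let $\eps>\eps_1$. Take $\rho=\sigma$ slightly above $s$, so that $v(\sigma,\sigma)<\eps$. Now $R=U$ in the construction, and the $q$-atoms on all $r$-sets meeting $U$ are derived. For an $r$-set $A$ disjoint from $U$, every $k$-set that contains $A$ and meets $U$ votes for the $q$-atoms on $A$, by the second rule. As before there are more than $\gamma u^h$ such $k$-sets. So all $q$-atoms with distinct arguments are derived, and then so are all $p$-atoms with distinct arguments. Hence $W(\eps)=1$.

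For (i), $h=1$ gives $s=\theta=\gamma$ and $\eps_0=\eps_1=\gamma^k$, so the lower bound coincides with Theorem~\ref{thm:main}. For (ii), Theorem~\ref{thm:main} gives $W(\eps)\leq1-(1-\theta)^{a/h}<1$ when $\eps<\eps_0$. Also $\eps_1/\eps_0=\lambda(\theta)(hs/\theta)^d$, and $\theta\leq hs\leq-\ln(1-\theta)\leq\theta/(1-\theta)$. For (iii), these inequalities show that $hs/\theta\to1$ and $\eps_1/\eps_0\to1$. So for $x<1$ both the upper and the lower bound equal $(1+o(1))(a\theta/h)\psi(x)$, and for $x>1$ we eventually have $x\eps_0>\eps_1$.
\end{proof}

When only unary predicates are derived, a direct count closes the remaining gap for every $k$ and $\gamma$.

\begin{theorem}\label{thm:unary}
Let $r=a=1$ and $g(x)=1-(1-x)^k-k(1-\theta)x$. If $\eps<g(s)$, then $W(\eps)$ is the unique $x\in[0,s)$ with $g(x)=\eps$. If $\eps>g(s)$, then $W(\eps)=1$.
\end{theorem}
\begin{proof}
We have $g(0)=0$, and $g$ is strictly increasing on $[0,s]$. Each activation infects at most $\binom{u-1}{k-1}-t\leq(1-\theta)\frac ku\binom uk$ new sets. After $i$ activations, at least a fraction $1-(1-i/u)^k$ of all $k$-sets is infected. Hence $g(i/u)\leq\eps$ for every $i\leq L$. Suppose $\eps=g(x)$ with $x<s$. For large $u$, the least multiple of $1/u$ above $x$ lies in $(x,s]$, where $g>\eps$. So $L\leq xu$, and Lemma~\ref{lem:reduction} gives $|\cF(\Gamma,\Phi)|\leq xu$.

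Conversely, for $r=1$ we have $v(\sigma,\rho)=1-(1-\rho)^k-k\rho(1-\sigma)^{k-1}$, which is continuous and equals $g(\rho)$ at $\sigma=s$. Both lower bounds now follow as in the proof of Theorem~\ref{thm:tight}.
\end{proof}

\section{PROBABILISTIC BOUNDS}

So far the accuracy of $\Phi$ on $\Gamma$ was assumed to be known. We now let $\Phi$ be selected from a finite class $\cH$ of theories using training data. As in \cite{pac}, there is a hidden example $\aleph$. The training example $\Upsilon$ and the test example $\Gamma$ are its fragments on independent, uniformly random sets of $n\geq k$ and $u$ constants. Recall that \eqref{eq:attainable} is assumed.

\subsection{GENERAL CASE}

\begin{theorem}\label{thm:general}
For $\Phi\in\cH$, put
\[
\widehat\eps(\Phi)=1-Q_{\Upsilon,k}(\Phi)+\sqrt{\frac{\ln(|\cH|/\delta)}{\min\{\lfloor n/k\rfloor,\lfloor u/k\rfloor\}}}.
\]
With probability at least $1-\delta$, every $\Phi\in\cH$ with $\widehat\eps(\Phi)<\eps_0$ satisfies the bound of Theorem~\ref{thm:main} with $\eps=\widehat\eps(\Phi)$, for any evidence.
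\end{theorem}
\begin{proof}
The two-sample inequality of \cite{pac} states that, for each $\Phi$ and $\eta>0$,
\[
P\big[Q_{\Upsilon,k}(\Phi)-Q_{\Gamma,k}(\Phi)\geq\eta\big]\leq\exp\Big(\frac{-2\eta^2}{1/\lfloor n/k\rfloor+1/\lfloor u/k\rfloor}\Big).
\]
By a union bound, with probability at least $1-\delta$ we have $Q_{\Gamma,k}(\Phi)\geq1-\widehat\eps(\Phi)$ for all $\Phi\in\cH$. Now apply Theorem~\ref{thm:main}.
\end{proof}

\subsection{ZERO TRAINING ERROR CASE}

One might expect that at least $1/\eps_0$ training constants are needed to rule out a collapse. For theories with no training error, about $h/\theta$ suffice, up to a factor $r$ and logarithms. The reason is that bad sets which can sustain a collapse are easy to find by sampling, even when they are rare.

\begin{theorem}\label{thm:realizable}
Let $m=\min\{n,\lfloor u/k\rfloor\}$, and suppose that
\[
\Big\lfloor\frac{m-r}{h}\Big\rfloor\geq\frac e\theta\ln\frac{2m^r|\cH|}{\delta}
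\]
and $m\geq k$. With probability at least $1-\delta$, every $\Phi\in\cH$ with $Q_{\Upsilon,k}(\Phi)=1$ satisfies, for any evidence,
\[
\frac{|\cF(\Gamma,\Phi)|}{u^a}\leq\frac{e\ln(2|\cH|/\delta)}{\lfloor m/a\rfloor}.
\]
\end{theorem}
\begin{proof}
The proof is given in Appendix~\ref{app}.
\end{proof}

For $\theta\leq1/2$ the order $h/\theta$ cannot be improved. Let $\aleph=\Gamma$ be the collapsing example from Theorem~\ref{thm:tight}, with $a=r$. For large $u$, the training example misses $U$ with probability close to $(1-\sigma)^n$, which can be made arbitrarily close to $(1-\theta)^{n/h}$. In that event $\Phi^*$ has no training error.

\section{SUMMARY OF RESULTS}

\subsection{TOLERABLE ERROR}

The following table collects the tipping points.
\begin{center}
\begin{tabular}{lll}
\toprule
Derived predicates & Tipping point & Status\\
\midrule
unrestricted & $\gamma^k$ & exact\\
unary & $1-(1-s)^k-ks(1-s)^{k-1}$ & exact\\
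arity at most $r$ & $\binom{k}{r+1}\big((k-r-1)!\,\gamma\big)^{r+1}$ & up to a factor $1+O(r^2\theta)$\\
\bottomrule
\end{tabular}
\end{center}
The last line holds for $r^2\theta\leq1/2$, with an absolute implied constant. In every case the fraction of errors is at most $1-(1-s)^a$ for $\eps<\eps_0$. So for small $\gamma$ there is little warning before a collapse.

\subsection{THE PRICE OF CHAINING}

Fix $k$, $r$ and $a$, and let $\gamma$ be small. One round of voting has error $O(\eps/\gamma)$ \cite{pac}. By Theorems~\ref{thm:main} and~\ref{thm:tight} and the inequality $\psi(x)\geq x/d$, unlimited chaining has worst-case error $\Theta(\eps/\gamma^r)$ for $\eps<\eps_0$. For unary predicates, as in collective classification, this is the same order as the one-round bound. Each further argument costs one more factor $1/\gamma$.

The bounds are also meaningful at moderate parameter values. Take $k=3$ and $\gamma=1/2$, with no restriction on the theory. The tipping point is then at accuracy $87.5\%$. At accuracy $99\%$, the entire closure is wrong on at most $2.8\%$ of the atoms of a binary predicate. The bound of \cite{pac} for the first round alone is $18\%$.

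\section{RELATED WORK}\label{sec:related}

The setting, voting entailment and the one-round bound are due to \cite{pac}, which builds on Valiant's PAC semantics \cite{valiant}. Later work extended the concentration bounds to infinite hypothesis classes \cite{vc}, and extended $k$-entailment, the version without a voting threshold, to stratified rule bases \cite{strike}. Michael \cite{michael} studied the benefits of interleaving learning and prediction under partial observability. We are not aware of an earlier error bound for the fixed point of voting entailment.

Our infection process is a form of bootstrap percolation, and its tipping point is a weak saturation problem. Dimension arguments are a classical tool for such problems \cite{kalai,pikhurko}. The closest result is due to Balister, Bollob\'as, Lee and Narayanan \cite{line}. In their model an axis-parallel line of a $d$-dimensional grid becomes infected once $t$ of its points are, and they use polynomials to show that $t^d$ initial points are needed to infect the grid. For $r=k-1$ our process is a symmetric version of theirs, and the value $\gamma^k$ should be seen as the counterpart of their theorem. Nie and Wang \cite{nie} use leading monomials to bound the number of common zeros of all low-degree polynomials that vanish on a given set. Their bound is linear in the size of that set. Lemma~\ref{lem:support} follows the same strategy, and the Brunn--Minkowski inequality supplies the exact nonlinear curve in \eqref{eq:intro}.

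The main difference lies in the case $r<k-1$. Infection then spreads along subspaces of dimension $k-r$, and it is triggered by an arbitrary subset of a given density. With one variable per constant, the degrees have to be of order $\gamma u$, and the usual count only handles $\eps$ of order $\gamma^k$. Lemma~\ref{lem:dimension} instead uses block variables, and charges each activation only for the votes that earlier activations have not supplied. This is what yields $\gamma^{r+1}$ and the sharp constant.

Finally, the proof of Theorem~\ref{thm:realizable} borrows two standard ideas from learning theory: the double sample \cite{vapnik}, and the union bound over small subsets that is used for sample compression \cite{compression}.

\section{CONCLUSIONS}

We have shown that long chains of inference are compatible with error guarantees for imperfect rules, provided that every step is supported by a fixed share of the fragments. The worst-case error is then linear in the error of the rules up to a tipping point, whose exponent depends only on the arity of the derived predicates. Like voting entailment itself, the closure is useful mainly in domains where conclusions have many proofs.

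One gap remains. For $2\leq r\leq k-2$ and fixed $\gamma$, our upper and lower bounds do not coincide. We conjecture that the construction in Proposition~\ref{prop:construction} is optimal there too, so that the tipping point is the probability that a binomial variable with parameters $k$ and $s$ exceeds $r$. Theorems~\ref{thm:tight} and~\ref{thm:unary} prove this for $r=k-1$, for $r=1$, and asymptotically as $\gamma\to0$.

\begin{thebibliography}{99}

\bibitem{line} P.~Balister, B.~Bollob\'as, J.~Lee and B.~Narayanan. Line percolation. \emph{Random Structures \& Algorithms}, 52, 2018. arXiv:1403.6851.

\bibitem{shearer} F.~R.~K. Chung, R.~L. Graham, P.~Frankl and J.~B. Shearer. Some intersection theorems for ordered sets and graphs. \emph{J. Combin. Theory Ser. A}, 43:23--37, 1986.

\bibitem{gardner} R.~J. Gardner. The Brunn--Minkowski inequality. \emph{Bull. Amer. Math. Soc.}, 39:355--405, 2002.

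\bibitem{footprint} O.~Geil and T.~H{\o}holdt. Footprints or generalized Bezout's theorem. \emph{IEEE Trans. Inform. Theory}, 46:635--641, 2000.

\bibitem{kalai} G.~Kalai. Hyperconnectivity of graphs. \emph{Graphs and Combinatorics}, 1:65--79, 1985.

\bibitem{pac} O.~Ku\v{z}elka, Y.~Wang, J.~Davis and S.~Schockaert. PAC-reasoning in relational domains. In \emph{Proc. UAI}, pages 927--936, 2018. arXiv:1803.05768.

\bibitem{vc} O.~Ku\v{z}elka, Y.~Wang and S.~Schockaert. VC-dimension based generalization bounds for relational learning. In \emph{Proc. ECML PKDD}, 2018.

\bibitem{compression} N.~Littlestone and M.~Warmuth. Relating data compression and learnability. Technical report, University of California, Santa Cruz, 1986.

\bibitem{michael} L.~Michael. Simultaneous learning and prediction. In \emph{Proc. KR}, 2014.

\bibitem{nie} Z.~Nie and A.~Y. Wang. Hilbert functions and the finite degree Zariski closure in finite field combinatorial geometry. \emph{J. Combin. Theory Ser. A}, 134, 2015. arXiv:1402.3018.

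\bibitem{pikhurko} O.~Pikhurko. Weakly saturated hypergraphs and exterior algebra. \emph{Combin. Probab. Comput.}, 10:435--451, 2001.

\bibitem{strike} M.~Svato\v{s}, S.~Schockaert, J.~Davis and O.~Ku\v{z}elka. STRiKE: Rule-driven relational learning using stratified $k$-entailment. In \emph{Proc. ECAI}, 2020.

\bibitem{valiant} L.~G. Valiant. Robust logics. \emph{Artificial Intelligence}, 117:231--253, 2000.

\bibitem{vapnik} V.~N. Vapnik and A.~Ya. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. \emph{Theory Probab. Appl.}, 16:264--280, 1971.

\end{thebibliography}

\appendix

\section{OMITTED PROOFS}\label{app}

\begin{proof}[Proof of Theorem \ref{thm:realizable}]
Let $X$ be a uniformly random $m$-subset of the constants of $\Upsilon$, and let $\cC_\aleph$ be the set of constants of $\aleph$. Put $N=\min\{u+m,|\cC_\aleph|\}$, and let $\Omega\subseteq\cC_\aleph$ be a uniformly random $N$-set containing $X\cup\cC$. The distribution of $(X,\Omega)$ is invariant under permutations of $\cC_\aleph$. Hence, given $\Omega$, the set $X$ is a uniform $m$-subset of $\Omega$. We also have $(N/u)^k\leq(1+1/k)^k\leq e$.

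Fix $\Phi\in\cH$ and condition on $\Omega$. Run the infection process on $\aleph\langle\Omega\rangle$ with the \emph{same} integer threshold $t$, choosing the order of activations by a fixed rule. This run depends only on $\Phi$ and $\Omega$. We call its active sets $\Omega$-active. By induction on the order of activation, every set that is active in $\Gamma$ is $\Omega$-active.

We claim that if $A\subseteq\cC$ is full in $\Gamma$ and $|A|\leq r$, then every $r$-set $A'$ with $A\subseteq A'\subseteq\Omega$ is $\Omega$-active. We use induction on $|A'\setminus\cC|$. If $A'\subseteq\cC$, then $A'$ is active in $\Gamma$. Otherwise pick $y\in A'\setminus\cC$. For every $h$-set $J\subseteq\cC\setminus A'$ and any $x\in J$, the $k$-set $A'\cup J$ contains $(A'\setminus\{y\})\cup\{x\}$, which is $\Omega$-active by induction. By \eqref{eq:attainable} there are at least $t$ such sets $J$, so $A'$ is $\Omega$-active.

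Let $G$ be the set of tuples in $\Omega^a$ with the following property: every $m$-subset of $\Omega$ containing the entries of the tuple contains a bad set or an $\Omega$-active set. The set $G$ depends only on $\Phi$ and $\Omega$. By Lemma~\ref{lem:reduction} and the claim, it includes the argument tuple of every literal in $\cF(\Gamma,\Phi)$, whatever the evidence. (For a literal with $k$ constants, use that a full $k$-set is bad or contains an active set.)

Let $\beta$ be the bound in the theorem. Suppose that $Q_{\Upsilon,k}(\Phi)=1$ and that $|\cF(\Gamma,\Phi)|>\beta u^a$ for some evidence. Then $X$ contains no bad set and $|G|>\beta N^a/e$. So one of the following events occurs:
\begin{enumerate}
\item[(a)] $|G|>\beta N^a/e$ and $G\cap X^a=\emptyset$;
\item[(b)] $X$ contains an $\Omega$-active set but no bad set.
\end{enumerate}

For (a), we can generate a uniform $m$-subset of $\Omega$ by drawing $\lfloor m/a\rfloor$ independent uniform tuples from $\Omega^a$ and extending the set of their entries uniformly to size $m$. Hence (a) has probability at most $\exp(-\beta\lfloor m/a\rfloor/e)=\delta/(2|\cH|)$.

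For (b), associate with each $\Omega$-active set $A$ a family of $t$ sets of size $k$ that contained $A$ and were infected just before its activation. Each of them is bad or contains an earlier $\Omega$-active set. So if (b) occurs and $A$ is the earliest $\Omega$-active subset of $X$, then $X$ contains none of the sets associated with $A$.

Fix $A$ and condition only on $A\subseteq X$. We can generate $X\setminus A$ by drawing $\lfloor(m-r)/h\rfloor$ independent uniform $h$-subsets of $\Omega\setminus A$ and extending their union uniformly to size $m-r$. Each of these subsets completes $A$ to an associated set with probability
\[
t\Big/\binom{N-r}{h}\geq\theta(u/N)^h\geq\theta/e .
\]
Since $\sum_AP[A\subseteq X]\leq\binom mr$, event (b) has probability at most
\[
m^r\exp\Big(-\frac\theta e\Big\lfloor\frac{m-r}h\Big\rfloor\Big)\leq\frac{\delta}{2|\cH|}.
\]
Averaging over $\Omega$ and taking a union bound over $\cH$ completes the proof.
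\end{proof}

\end{document}
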